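# A direct proof of the canonical decomposition for sampling in co-exchangeable structures with separable covariance matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Shaw and Goldstein (2017) studied samples from co-exchangeable groups whose covariance matrices separate into a group factor and a variable factor. They proved that the canonical analysis of the population means reduces to one eigenvalue problem over variables, followed by one problem over groups for each canonical variable. We give a simpler proof. Read row by row, the group eigenvalue equation says that a certain combination of population means, less a multiple of the same combination of sample means, is uncorrelated with every observation. This identifies the adjusted expectation given the whole sample, and the canonical directions, resolutions and precisions follow from it. One argument covers finite populations, infinite populations and mixtures of the two. It needs no representation theorem, sufficiency theory or resolution transform.

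*Some key words*: Bayes linear methods; canonical directions; co-exchangeability; finite population sampling; orthogonal projection; separable covariance.

## 1 Introduction

A survey that records many variables in many groups has a large number of population means to learn about. A canonical analysis organises them into uncorrelated linear combinations, ranked by how much the sample reveals about each. With $g_0$ groups and $v_0$ variables this is a problem of order $g_0v_0$, and it is much easier to solve and to interpret when it splits into problems of orders $v_0$ and $g_0$.

For one variable and one finite population, Ericson (1969) expressed the posterior expectation of the population mean as a weighted average of the prior and sample means. Goldstein and Wooff (1998) found that the canonical directions for an infinite second-order exchangeable population of vectors do not change with the sample size, and Shaw and Goldstein (2012) carried this over to finite populations. The split into variable and group problems appears in Shaw and Goldstein (1999), for infinite groups, and is developed in Shaw (2000).

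The closest work is Shaw and Goldstein (2017), referred to below as SG. Their main result is the split for finite groups (their Theorem 3 and Corollary 9), together with its infinite counterpart (their Theorem 2 and Corollary 5). We know of no other proof in this generality. In each case SG begin from a representation theorem of Goldstein (1986) and establish three lemmas on Bayes linear sufficiency, using Theorems 5.20 and 5.23 of Goldstein and Wooff (2007). The first lemma reduces the data to the sample means and the second reduces these to the means of one canonical variable. The reduced problem is solved through its resolution transform. The third lemma, whose proof inverts the variance matrix of all the sample means, reassembles the solutions.

We dispense with the reductions, the transform and the reassembly. We write down the adjusted expectation and check in one line, equation (9), that its residual is uncorrelated with each individual observation.

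The model, the two eigenvalue problems and the statement of the theorem are due to SG, and the covariances in our Lemma 1 also occur, in other forms, in their proofs. Simultaneous diagonalisation over variables is known in animal breeding as the canonical transformation (Foulley et al., 1982; Ducrocq and Chapuis, 1997). Pairing each canonical direction with a single combination of the data goes back to Hotelling (1936), and verifying a projection through its residual is standard. Our contribution is to notice that the group eigenvalue equation already is this verification for the full sample, and to derive the whole theorem from it.

Section 2 fixes definitions and Section 3 describes the model. Section 4 states the lemma and the theorem and illustrates them on the examination data of SG. Section 5 notes how little of separability is used. Both proofs are given in full in the Appendix.

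## 2 Bayes linear adjustment and canonical structure

All random quantities have finite variance, and two quantities that agree in mean square are identified. A finite collection $\mathcal B$ is also treated as a column vector, and $\langle\mathcal B\rangle$ is its linear span. We write $\delta_{ij}$ for the Kronecker delta.

The adjusted expectation $E_{\mathcal D}(Y)$ is the orthogonal projection of $Y$ on the span of the data $\mathcal D$ and the constants (Goldstein and Wooff, 2007, Chapter 3). In other words, it is the unique $L$ in that span for which

$$E(Y-L)=0,\qquad Cov(Y-L,\mathcal D)=0. \tag{1}$$

The adjusted covariance of $Y$ and $Y'$ is the covariance of their residuals. By (1), it equals

$$Cov_{\mathcal D}(Y,Y')=Cov\{Y-E_{\mathcal D}(Y),\,Y'\}. \tag{2}$$

The adjusted variance is $Var_{\mathcal D}(Y)=Cov_{\mathcal D}(Y,Y)$, and the resolution is $Res_{\mathcal D}(Y)=1-Var_{\mathcal D}(Y)/Var(Y)$.

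**Definition 1** (Goldstein and Wooff, 2007). Quantities $Y_1,Y_2,\ldots$ are *canonical directions* for the adjustment of $\langle\mathcal B\rangle$ given $\mathcal D$ if each $Y_k$ has the greatest resolution among the elements of $\langle\mathcal B\rangle$ that have positive variance and are uncorrelated with $Y_1,\ldots,Y_{k-1}$. Their resolutions are the *canonical resolutions*.

We use one fact about matrices. If $P$ and $Q$ are positive definite of the same order, there are a square matrix $V$ and a diagonal matrix $\Lambda$, with positive non-increasing diagonal, such that

$$PV=QV\Lambda,\qquad V^TPV=I,\qquad V^TQV=\Lambda^{-1}. \tag{3}$$

Indeed, the spectral theorem gives $P^{-1/2}QP^{-1/2}=O\Lambda^{-1}O^T$ with $O$ orthogonal, and we take $V=P^{-1/2}O$.

## 3 Co-exchangeable groups with separable covariance matrices

There are $g_0$ groups. Group $g$ has $m_g$ members, where $m_g=\infty$ is allowed. The $v_0$ measurements on its $i$th member form the vector $\mathcal C_{gi}$. Assumptions 1 and 2 of SG can be written together as follows.

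**Assumption 1.** For all individuals, $E(\mathcal C_{gi})=\mu_g$ and

$$Cov(\mathcal C_{gi},\mathcal C_{hj})=\alpha_{gh}C+\delta_{gh}\delta_{ij}(\gamma_gD-\alpha_{gg}C), \tag{4}$$

where $C$, $D$ and $A=(\alpha_{gh})$ are positive definite and each $\gamma_g>0$.

The population mean $\mathcal M(\mathcal C_g)$ is the average of $\mathcal C_{gi}$ over all members of group $g$. For an infinite group this means the mean square limit of the average of the first $k$ members. The limit exists because, by (4), the averages of the first $k$ and the first $l>k$ members differ by a vector with mean zero and variance $(k^{-1}-l^{-1})(\gamma_gD-\alpha_{gg}C)$. Expectations and covariances pass to such limits by the Cauchy–Schwarz inequality. We write $\mathcal M(\mathcal C)$ for the collection of all $g_0v_0$ population means.

From group $g$ we observe a finite number $n_g$ of members, $1\le n_g\le m_g$, labelled $1,\ldots,n_g$. Their average is $\overline{\mathcal C}_g$. Put

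$$N=diag(n_1,\ldots,n_{g_0}),\qquad M^{-1}=diag(1/m_1,\ldots,1/m_{g_0}),$$

with $1/\infty=0$, and let $\mathcal C(N)$ be the collection of all observed measurements.

## 4 Sampling from finite or infinite populations: adjustment of $\langle\mathcal M(\mathcal C)\rangle$ given $\mathcal C(N)$

### 4.1 Variable analysis: covariances between individuals and means

**Definition 2** (SG). Let $U=[U_1\ldots U_{v_0}]$ and $\Phi=diag(\phi_1,\ldots,\phi_{v_0})$ solve (3) for the pair $(C,D)$, so that $U^TCU=I$ and $U^TDU=\Phi^{-1}$. The $U_t$ are the *canonical variable directions*.

For $t=1,\ldots,v_0$ define

$$W_{gti}=U_t^T\mathcal C_{gi},\qquad \mathcal M(W_{gt})=U_t^T\mathcal M(\mathcal C_g),\qquad \overline W_{gt}=U_t^T\overline{\mathcal C}_g .$$

Let $\mathcal M(\mathcal W_t)$ and $\overline{\mathcal W}_t$ be the vectors whose $g$th entries are $\mathcal M(W_{gt})$ and $\overline W_{gt}$. Let $\Delta_t$ be the diagonal matrix with $g$th entry $\phi_t^{-1}\gamma_g-\alpha_{gg}$, and put

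$$P_t=A+M^{-1}\Delta_t,\qquad Q_t=A+N^{-1}\Delta_t .$$

The next lemma comes from averaging (4); see the Appendix.

**Lemma 1.** *For all $g,h,t,u$ and all $i\le n_g$,*

$$Cov(W_{gti},\mathcal M(W_{hu}))=\delta_{tu}(P_t)_{gh},\qquad Cov(W_{gti},\overline W_{hu})=\delta_{tu}(Q_t)_{gh}. \tag{5}$$

*Moreover,*

$$Cov(\mathcal M(\mathcal W_t),\mathcal M(\mathcal W_u))=Cov(\overline{\mathcal W}_t,\mathcal M(\mathcal W_u))=\delta_{tu}P_t,\qquad Var(\overline{\mathcal W}_t)=Q_t. \tag{6}$$

Thus $P_t$ and $Q_t$ are variance matrices. SG take every variance matrix to have full rank, and we assume this of $P_t$ and $Q_t$. It is automatic when every $m_g\ge2$, because $A$ is positive definite and the $g$th entry of $\Delta_t$ is then $\frac12Var(W_{gt1}-W_{gt2})\ge0$.

### 4.2 Group and combined analysis

**Definition 3** (SG). For each $t$, let $V_t=[V_{1t}\ldots V_{g_0t}]$ and $\Lambda_t=diag(\lambda_{1t},\ldots,\lambda_{g_0t})$ solve (3) for the pair $(P_t,Q_t)$. The $V_{st}$ are the *canonical group directions*.

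We apply the same coefficients to the population means and to the sample means:

$$\mathcal M(Z_{st})=V_{st}^T\mathcal M(\mathcal W_t),\qquad \overline Z_{st}=V_{st}^T\overline{\mathcal W}_t .$$

These two quantities have the same expectation, which we call $\mu_{0st}$. The prior precision and the data precision are

$$r_{0st}=1/Var(\mathcal M(Z_{st})),\qquad r_{st}=1/Var_{\mathcal M(\mathcal C)}(\overline Z_{st}).$$

**Theorem 1.** *Consider either of the following adjustments.*

*(a) Group analysis: $\mathcal B=\mathcal M(\mathcal W_t)$ and $\mathcal D=\overline{\mathcal W}_t$, with $t$ fixed and $s=1,\ldots,g_0$.*

*(b) Combined analysis: $\mathcal B=\mathcal M(\mathcal C)$ and $\mathcal D=\mathcal C(N)$, with $s=1,\ldots,g_0$ and $t=1,\ldots,v_0$.*

*In both cases the $\mathcal M(Z_{st})$ are a basis of $\langle\mathcal B\rangle$ and are uncorrelated both before and after adjustment by $\mathcal D$. Listed in non-increasing order of $\lambda_{st}$, they are canonical directions, with canonical resolutions $\lambda_{st}$. Their adjusted expectations and precisions are*

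$$E_{\mathcal D}(\mathcal M(Z_{st}))=\frac{r_{0st}\mu_{0st}+r_{st}\overline Z_{st}}{r_{0st}+r_{st}},\qquad \frac1{Var_{\mathcal D}(\mathcal M(Z_{st}))}=r_{0st}+r_{st}. \tag{7}$$

*Here $r_{0st}=1$ and $r_{st}=\lambda_{st}/(1-\lambda_{st})$. If $\lambda_{st}=1$, then $r_{st}=\infty$ and (7) means that the adjusted expectation is $\overline Z_{st}$ and the adjusted variance is zero.*

When every $m_g$ is finite, (a) is Theorem 3 of SG and (b) contains their Corollary 9. When every $m_g$ is infinite, $P_t=A$ and we obtain their Theorem 2 and Corollary 5. The statement also allows some groups to be finite and others infinite, and it allows a group to be observed completely.

The proof uses only that $\langle\mathcal D\rangle$ contains the relevant $\overline Z_{st}$ and lies in $\langle\mathcal C(N)\rangle$. All such collections therefore give the same adjustment. In particular, the sample means suffice for $\mathcal M(\mathcal C)$, and $\overline{\mathcal W}_t$ suffices for $\mathcal M(\mathcal W_t)$. These reductions, which are Lemmas 1, 2, 4 and 5 of SG, now come out as consequences.

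### 4.3 Example illustration

In the examination example of SG (their Section 5.3), three markers have $51$, $101$ and $203$ scripts. Each script has eight marks, and ten scripts are sampled from each marker. The specification has $\gamma_g=\alpha_{gg}=1$, $\alpha_{gh}=0.85$ for $g\ne h$, and $\phi_1=0.8$, so that $\Delta_1=0.25I$. SG report $V_{21}=(2.0439,-1.3387,-0.7243)^T$ and $\lambda_{21}=0.8797$. From these values,

$$P_1V_{21}\approx(0.3004,-0.2204,-0.1258)^T,\qquad Q_1V_{21}\approx(0.3414,-0.2505,-0.1430)^T .$$

By (5), the $g$th entries are the covariances of $\mathcal M(Z_{21})$ and of $\overline Z_{21}$ with the first canonical variable on any sampled script of marker $g$. Their covariances with the other seven canonical variables vanish. Up to rounding, the first vector is $0.8797$ times the second. So none of the 240 observed marks is correlated with $\mathcal M(Z_{21})-\lambda_{21}\overline Z_{21}$, and no linear use of them can improve on the adjustment by $\overline Z_{21}$ alone.

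## 5 Concluding remarks

Separability enters the argument only at equation (8), where it makes different canonical variables uncorrelated. Consider any co-exchangeable specification

$$Cov(\mathcal C_{gi},\mathcal C_{hj})=C_{gh}+\delta_{gh}\delta_{ij}R_g$$

for which one invertible $U$ makes every $U^TC_{gh}U$ and every $U^TR_gU$ diagonal. In the definitions of $P_t$ and $Q_t$, replace $A$ by the matrix with entries $U_t^TC_{gh}U_t$, and replace $\Delta_t$ by the diagonal matrix with entries $U_t^TR_gU_t$. Provided $P_t$ and $Q_t$ have full rank, Lemma 1 and Theorem 1 hold with the same proofs. This includes the model of Shaw and Goldstein (1999), in which $C_{gh}=\alpha_{gh}C$ and the $R_g$ are arbitrary positive multiples of one positive definite matrix.

## Appendix

**Proof of Lemma 1 -** Multiplying (4) by $U_t^T$ on the left and $U_u$ on the right gives

$$Cov(W_{gti},W_{huj})=\delta_{tu}\{\alpha_{gh}+\delta_{ij}(\Delta_t)_{gh}\}. \tag{8}$$

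Average over $j=1,\ldots,k$. The second term is zero unless $h=g$. In that case it appears exactly once if $i\le k$, and so is divided by $k$. Taking $k=m_h$, or $k\to\infty$ for an infinite group, gives the first identity in (5) for every member $i$ of group $g$, sampled or not. Taking $k=n_h$ gives the second for $i\le n_g$. The right-hand sides do not involve $i$. Averaging the first identity over the population and over the sample, and the second over the sample, gives (6). $\Box$

**Proof of Theorem 1 -** Write $a$ for the pair $(s,t)$, $b$ for another such pair, and $Z_a$ for $\mathcal M(Z_{st})$. For all $g$, $u$ and $i\le n_g$, (5) and Definition 3 give

$$Cov(W_{gui},\,Z_a-\lambda_a\overline Z_a)=\delta_{tu}\,(P_tV_{st}-\lambda_{st}Q_tV_{st})_g=0. \tag{9}$$

Since $U$ is invertible, these $W_{gui}$ span $\langle\mathcal C(N)\rangle$, which contains $\mathcal D$. Also $\overline Z_a\in\langle\mathcal D\rangle$ and $E(\overline Z_a)=E(Z_a)=\mu_{0a}$. Hence, by (1),

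$$E_{\mathcal D}(Z_a)=(1-\lambda_a)\mu_{0a}+\lambda_a\overline Z_a. \tag{10}$$

From (6) and $V_t^TP_tV_t=I$ we have, for all pairs $a$ and $b$,

$$Cov(Z_a,Z_b)=Cov(\overline Z_a,Z_b)=\delta_{ab}. \tag{11}$$

So the $Z_a$ are linearly independent. In each of (a) and (b) they lie in $\langle\mathcal B\rangle$ and are as numerous as the elements of $\mathcal B$, so they are a basis. By (2), (10) and (11),

$$Cov_{\mathcal D}(Z_a,Z_b)=Cov(Z_a-\lambda_a\overline Z_a,\,Z_b)=(1-\lambda_a)\delta_{ab}. \tag{12}$$

A non-zero $Y=\sum_bc_bZ_b$ in $\langle\mathcal B\rangle$ therefore has resolution $\sum_bc_b^2\lambda_b/\sum_bc_b^2$, and $c_b=Cov(Y,Z_b)$. List the basis in non-increasing order of $\lambda_b$. If $Y$ is uncorrelated with the predecessors of $Z_a$, their coefficients vanish, so $Res_{\mathcal D}(Y)\le\lambda_a$. Equality holds at $Y=Z_a$, which verifies Definition 1.

It remains to find the precisions. By (11), $r_{0a}=1$, and $\overline Z_a-Z_a$ is uncorrelated with all $g_0v_0$ of the $Z_b$, hence with $\mathcal M(\mathcal C)$. It also has mean zero, so $E_{\mathcal M(\mathcal C)}(\overline Z_a)=Z_a$ by (1). Then (2), (6), (11) and (3) give

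$$1/r_a=Cov(\overline Z_a-Z_a,\,\overline Z_a)=V_{st}^TQ_tV_{st}-1=\lambda_a^{-1}-1 .$$

This is a variance, so $\lambda_a\le1$. If $\lambda_a<1$, then $r_{0a}+r_a=1/(1-\lambda_a)$ and $r_a/(r_{0a}+r_a)=\lambda_a$, which turns (10) and (12) into (7). If $\lambda_a=1$, then (10) and (12) give adjusted expectation $\overline Z_a$ and adjusted variance zero. $\Box$
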